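# ADAPTIVE DENSITY ESTIMATION NEAR A BOUNDARY WITH UNKNOWN POWER SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pointwise estimation of the density of a nonnegative random variable. Near the origin, the density is a finite sum of terms $x^{a_j}g_j(x)$, where the exponents $a_j>-1$ and the Hölder regularity of the $g_j$'s are unknown. It may be unbounded, and the exponents may be arbitrarily close to each other. We build an adaptive estimator and bound its error simultaneously over the estimation points, including points far below the smallest observation. The bound contains the rate obtained by Comte and Genon-Catalot for bounded densities at points away from the origin. We prove that it is the optimal adaptive rate, logarithmic factors included. We also prove that near the origin every linear kernel estimator loses a power of the sample size.

**Keywords.** Adaptive estimators. Boundary effects. Density estimation. Exponential sums. Lower bounds. Unbounded densities.

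## 1. Introduction

Consider an i.i.d. sample $X_1,\dots,X_n$ drawn from an unknown density $f$ on $(0,+\infty)$. At a fixed positive point, the estimation of $f$ is well understood. If the regularity $\beta$ is unknown, the quadratic risk has order $(\log n/n)^{2\beta/(2\beta+1)}$, and the logarithm is the price of adaptation: see Lepskii (1990), Brown and Low (1996) and Butucea (2001). Near the origin, the difficulty is greater, as common densities such as Gamma or Weibull densities behave like non-integer powers of $x$.

Comte and Genon-Catalot (2012) introduced convolution power kernels for such data. Their main result (Theorem 3.1 there) states that, for $f$ in a Hölder class on $(0,+\infty)$, a data driven estimator $T$ satisfies
$$\mathbb E\,(T-f(x_0))^2\lesssim(\log n/n)^{2\beta/(2\beta+1)},\qquad x_0\ge x_{min}>0. \tag{1}$$
The penalty depends on $x_{min}$ and on $\|f\|_\infty$, and $\beta$ is limited by the order of the kernel. Thus the theorem covers neither points tending to $0$ nor the unbounded densities which appear in their simulations.

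For locally bounded densities, much progress has been made since. The local polynomial procedures of Bertin *et al.* (2025) and Bertin and Klutchnikoff (2026) adapt to every regularity, at interior and boundary points. The integrated risk of the Gamma kernels of Chen (2000) is studied in Ouimet (2026). For densities with a pole, we can mention the consistency results of Bouezmarni and Scaillet (2005), the integrated risk bounds of Duval and Schmisser (2024) and the uniform rates of Srisuma (2025). The closest results on the behaviour at the origin come from extreme value theory. When $f(x)=Cx^a(1+O(x^\beta))$, Hall and Welsh (1984) show that the best rate for the exponent $a$ is $n^{-\beta/(2\beta+a+1)}$, with an additional logarithm for $C$. Adaptation in that problem is studied by Carpentier and Kim (2015). To our knowledge, the optimal adaptive rate for $f(x)$, as a function of both $n$ and $x$, has not been determined for singular densities.

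We determine this rate for densities which can be written on $(0,1]$ as
$$f(t)=\sum_{j=1}^J t^{a_j}g_j(t),\qquad a=\min_j a_j>-1, \tag{2}$$
with $\beta$-Hölder functions $g_j$. Only an upper bound $r$ on $J$ is given. The rate changes form at a point $h\asymp(\log n/n)^{1/(2\beta+a+1)}$. When $f(t)\asymp t^a$ near $0$, the error has order
$$x^a\Big(\frac{\log n}{nx^a}\Big)^{\beta/(2\beta+1)}\ \text{ for } h\le x\le1,\qquad x^ah^\beta\Big(1+\log\frac hx\Big)^{J+r-1}\ \text{ for } x<h .$$
With high probability, these bounds hold simultaneously down to $x=\exp(-n^\tau)$, for an explicit range of $\tau>0$. For $J=1$ and $a=0$, we recover (1) for every $\beta>0$, with a supremum over $x_0\ge h$ inside the expectation and without knowledge of $\|f\|_\infty$. Our estimator is not a kernel estimator, and we show that no linear estimator can reach this rate.

The idea is to fit sums of powers with free exponents on the largest window where the data do not reject them. Windows are selected in this way by Spokoiny (1998) and, for Pareto tails, by Grama and Spokoiny (2008). Constraints on the empirical masses of intervals are used by Davies and Kovac (2004). In the variable $\log t$, sums of powers are exponential sums, and adaptation to unknown exponential polynomials was developed in regression by Goldenshluger and Nemirovski (1997) and Juditsky and Nemirovski (2009). The main new point is the control of the fit far below the scale at which it is accurate, with the exact power of the logarithm and without separation of the exponents.

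Section 2 gives the assumptions and defines the estimators. Section 3 contains an oracle inequality, the main result (Theorem 3.1), the lower bounds (Theorem 3.2) and the study of linear estimators. Some remarks are made in Section 4, and all proofs are in Section 5.

## 2. Definition of classes and estimators.

### 2.1. Assumptions and preliminaries.

For $\beta>0$, let $\ell$ be the largest integer smaller than $\beta$. For an interval $U$, set
$$\|g\|_{\beta,U}=\max_{0\le k\le\ell}\sup_U|g^{(k)}|+\sup_{t\ne t'\in U}\frac{|g^{(\ell)}(t)-g^{(\ell)}(t')|}{|t-t'|^{\beta-\ell}} .$$
Given $J\ge1$, $a>-1$ and $S\ge1$, we use two assumptions.

- (H1) Formula (2) holds on $(0,1]$ with $\|g_j\|_{\beta,[0,1]}\le S$ for all $j$, and $\|f\|_{\beta,[1/4,+\infty)}\le S$.
- (H2) $f(t)\ge t^a/S$ for $0<t\le1/S$.

The $g_j$'s may take both signs. We denote by $\mathcal F(J,a,\beta,S)$ the class of densities satisfying (H1), and by $\mathcal F^+(J,a,\beta,S)$ the class of those satisfying (H1)-(H2).

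The ordinary Hölder class is $\mathcal H(\beta,S)=\mathcal F(1,0,\beta,S)$. In (1), only the Hölder constant of $f^{(\ell)}$ is assumed to be at most $S$. The Taylor polynomial of such a density at any $x$ has $\mathbb L^1([x,x+1])$-norm at most $1+S$, so its coefficients are bounded. Hence this density belongs to $\mathcal H(\beta,S')$, with $S'$ depending only on $\beta$ and $S$.

### 2.2. Examples.

A mixture of $J$ Gamma densities with smallest shape parameter $a+1$ belongs to $\mathcal F^+(J,a,\beta,S)$ for every $\beta$ and a suitable $S$. The Weibull density $kt^{k-1}e^{-t^k}$ belongs to $\mathcal F^+(J,k-1,Jk,S)$ for every $J$ and a suitable $S$. To see this, keep $J$ terms of the exponential series and put the remainder in the factor of $t^{k-1}$.

### 2.3. The estimators.

Fix an integer $r\ge1$ and a real $\gamma\ge1$. For $n\ge3$, set
$$\Lambda=\log n,\qquad \varepsilon=8(\gamma+2)\frac{\log n}{n},\qquad \mathcal B=\{2^{-k},\ k\ge2\}. \tag{3}$$
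Let $P(I)=\int_If$ and let $P_n$ be the empirical measure. We say that a function $p$ *fits* on an interval $W$ if
$$\Big|\int_Ip-P_n(I)\Big|\le3\sqrt{\varepsilon P_n(W)}+3\varepsilon\quad\text{for all intervals } I\subset W. \tag{4}$$

Let $U_x=[0,1]$ if $x\le1/2$, and $U_x=[x-1/2,x+1/2]$ otherwise. Let $\mathcal P_x$ be the set of polynomials $Q$, of any degree, such that $|Q^{(k)}|\le k!\,\Lambda$ on $U_x$ for all $k\ge0$. Write $\mathcal P=\mathcal P_{1/2}$ and
$$\mathcal E=\Big\{t\mapsto\sum_{j=1}^rt^{c_j}Q_j(t):\ c_j>-1,\ Q_j\in\mathcal P\Big\}.$$
For $x>0$ and $b\in\mathcal B$, define the window $W(x,b)=[x-b,x+b]\cap(0,+\infty)$ and the model
$$\mathcal M(x,b)=\mathcal E\ \text{ if } 2b\le x\le1/2,\qquad \mathcal M(x,b)=\mathcal P_x\ \text{ otherwise}.$$
Since $\mathcal P\subset\mathcal E$, we have $\mathcal M(x,b)\subset\mathcal M(x,b')$ for $b'\le b$.

*Local fit.* Let $\hat b_x$ be the largest $b\in\mathcal B$ for which some $p\in\mathcal M(x,b)$ fits on all the windows $W(x,b')$, $b'\in\mathcal B$, $b'\le b$. Let $\hat p_x$ be such a function and set $\hat f(x)=\hat p_x(x)$.

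*Boundary fit.* Let $\hat b_0$ be the largest $b\in\mathcal B$ for which some $p=\sum_jt^{c_j}Q_j\in\mathcal E$ fits on every subinterval of $(0,b]$ and satisfies
$$p(t)\ge t^{\min_jc_j}/\Lambda,\qquad0<t\le b. \tag{5}$$
Let $\hat p_0$ be such a function.

The final estimator is
$$\tilde f(x)=\begin{cases}\hat p_0(x)&\text{if } 2x\le\hat b_0\text{ and }\big[\,\hat b_x<\hat b_0\ \text{ or }\ |\hat p_0(x)-\hat f(x)|\le\Lambda^2\sqrt\varepsilon\,\big],\\ \hat f(x)&\text{otherwise.}\end{cases} \tag{6}$$

Both fits exist almost surely: for small $b$, take $p=0$ in the first and $p=1$ in the second. The parameter sets are $\sigma$-compact and the constraints are closed, so measurable choices exist. Our bounds hold for every choice, expectations of suprema being read as outer expectations if necessary.

## 3. Pointwise estimation.

### 3.1. An oracle inequality.

The roles of the bias and of the standard deviation are played by
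$$B(x,b)=\inf_{p\in\mathcal M(x,b)}\ \sup_{W(x,b)}|f-p|,\qquad\sigma(x,b)=\frac{\sqrt{\varepsilon P(W(x,b))}+\varepsilon}{b}.$$
Let $d(b)=\lceil\log n/\log(1/b)\rceil$.

**Proposition 3.1.** *For any density $f$ and any $n\ge3$, with probability at least $1-2n^{-2\gamma-2}$,*
$$|\hat f(x)-f(x)|\le C_r\inf_{b\in\mathcal B}d(b)^2\big(B(x,b)+\sigma(x,b)\big)\quad\text{for all } x>0,$$
*where $C_r$ depends only on $r$.*

The integer $d(b)$ is an effective degree. It stays bounded when $b$ is at most a fixed negative power of $n$. A similar link between degree and bandwidth is used by Bertin *et al.* (2025) and Bertin and Klutchnikoff (2026).

### 3.2. Adaptive rate.

For $1\le J\le r$, set $\bar x=\min(x,1)$, $h=\varepsilon^{1/(2\beta+a+1)}$ and $\psi(x)=\bar x^a\varphi(x)$, where
$$\varphi(x)=\begin{cases}(\varepsilon/\bar x^{a})^{\beta/(2\beta+1)}&\text{if }x\ge h,\\ h^\beta\,(1+\log(h/x))^{J+r-1}&\text{if }x<h.\end{cases} \tag{7}$$
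Under (H2), $\varphi$ measures the relative error near $0$. Let $\mathcal X=\{x>0:\varphi(x)\le\Lambda^{-2}\}$. For $n$ large enough, $\mathcal X$ contains $[\exp(-n^\tau),+\infty)$ as soon as
$$\tau<\tau^*=\frac{\beta}{(2\beta+a+1)(J+r-1)} .$$

**Theorem 3.1.** *Let $J\le r$, $a>-1$, $\beta>0$ and $S\ge1$ be unknown. Assume one of the following:*

*(a) $f\in\mathcal F(J,a,\beta,S)$ and $\mathcal D=[h,+\infty)$;*

*(b) $f\in\mathcal F^+(J,a,\beta,S)$ and $\mathcal D=\mathcal X$;*

*(c) $f\in\mathcal H(\beta,S)$, $J=1$, $a=0$ and $\mathcal D=\mathcal X$.*

*Then, for $n\ge n_0$,*
$$\mathbb P\Big(|\tilde f(x)-f(x)|\le C\psi(x)\ \text{ for all } x\in\mathcal D\Big)\ge1-2n^{-2\gamma-2}, \tag{8}$$
$$\mathbb E\Big[\sup_{x\in\mathcal D,\ x^{a+1}\ge n^{-\gamma}}\frac{(\tilde f(x)-f(x))^2}{\psi^2(x)}\Big]\le C. \tag{9}$$
*The constants $C$ and $n_0$ depend only on $r,\gamma,a,\beta,S$. They can be chosen uniformly for $a$ in a compact subset of $(-1,+\infty)$.*

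The condition $x^{a+1}\ge n^{-\gamma}$ holds for all $x\ge h$. Hence case (a) with $J=1$ and $a=0$ gives
$$\mathbb E\sup_{x\ge h}(\tilde f(x)-f(x))^2\lesssim(\log n/n)^{2\beta/(2\beta+1)},$$
which contains (1). In case (b), the smallest observation has order $n^{-1/(a+1)}$. So (9) reaches this order for $\gamma=1$, and goes below it for $\gamma>1$.

**Remark 3.1.** For a mixture of at most $r$ Gamma densities, $\beta$ can be taken arbitrarily large. For every $\eta>0$ and $A>0$, the relative error of $\tilde f$ is then $O(n^{-1/2+\eta})$ uniformly on $[n^{-A},1]$, with probability tending to one.

### 3.3. Lower bounds.

We consider points $x\le1/2$, as the rate is the classical one beyond. Set $\rho(x)=x^a\min(\varphi(x),1)$, which equals $\psi(x)$ for $x\in\mathcal X$, and
$$\mathcal G(r,\beta')=\bigcup_{a\le a'\le a+1/\Lambda}\mathcal F^+(r,a',\beta',S).$$

**Theorem 3.2.** *Let $1\le J\le r$, $a>-1$, $\beta'>\beta>0$ and $\eta>0$, and let $S$ be large enough. There exists $c>0$ such that the following holds for $n$ large enough, all $x\in(0,1/2]$ and all estimators $T$.*

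*(i) If*
$$\sup_{f\in\mathcal G(r,\beta')}\mathbb P_f\big(|T-f(x)|\ge c\rho(x)\big)\le n^{-\eta}, \tag{10}$$
*then*
$$\sup_{f\in\mathcal F^+(J,a,\beta,S)}\mathbb P_f\big(|T-f(x)|\ge c\rho(x)\big)\ge1-n^{-\eta/4}.$$

*(ii) Let $J=r$, and define $\rho_0$ as $\rho$, with $1/n$ in place of $\varepsilon$. Then*
$$\sup_{f\in\mathcal G(r,\beta)}\mathbb P_f\big(|T-f(x)|\ge c\rho_0(x)\big)\ge1/4 .$$

By (ii), the power of $n$ in $\psi$ cannot be improved, even when $\beta$ and $J$ are known. Moreover, for $J=r$ and $\tau>\tau^*$, no estimator has a relative error tending uniformly to $0$ at $x=\exp(-n^\tau)$. Thus the threshold $\tau^*$ is exact when $J=r$.

Part (i) shows that the logarithms are exact as well. For $x^{a+1}\ge n^{-\gamma}$, the rate given by Theorem 3.1 on $\mathcal G(r,\beta')$ is smaller than $\psi(x)$ by a power of $n$. Indeed, let $h'>h$ be the threshold associated with $\beta'$. The claim is read from (7) for $x\le h$ and for $x\ge h'$, and it follows in between because $\varphi$ is monotone on $[h,h']$. Moving $a$ by $1/\Lambda$ only changes constants. By the Markov inequality, (10) therefore holds, for some $\eta>0$, for any estimator whose quadratic risk on $\mathcal G(r,\beta')$ is within a factor $n^{o(1)}$ of that rate. Its maximal quadratic risk on $\mathcal F^+(J,a,\beta,S)$ is then at least of order $\psi^2(x)$.

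**Remark 3.2.** On $\mathcal H(\beta,S)$, the proof of Theorem 3.1 shows that the local estimator $\hat f$ satisfies $\sup_{x>0}|\hat f(x)-f(x)|\le Ch^\beta$, with the probability given in (8). The bound for $\tilde f$ has the additional factor $(1+\log(h/x))^r$ when $x<h$. By Theorem 3.2 (i) with $J=1$ and $a=0$, this factor is unavoidable: an estimator which adapts to $r$ unknown exponents pays for them even on ordinary Hölder densities.

**Remark 3.3.** Assumption (H2) cannot be dropped in case (b). For $r\ge2$, no estimator reaches the rate $\psi$ below $h$ on all the classes $\mathcal F(J,a,\beta,S)$, even up to logarithms (see Section 5.6).

### 3.4. Linear estimators.

For deterministic tuning parameters, convolution power kernels, Gamma kernels, boundary kernels and local polynomial projections all give estimators of the form $n^{-1}\sum_iK(X_i)$, where $K$ depends on $n$ and $x$. One unknown exponent is enough to make all of them suboptimal.

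**Proposition 3.2.** *Let $a>-1$, $\beta>0$, $0<\alpha\le1$, $\lambda>1$ and $x=h^\lambda$. Let $\mathcal U=\bigcup_{a\le a'\le a+\alpha}\mathcal F^+(1,a',\beta,S)$, with $S$ large enough. There exists $\eta>0$ such that, for $n$ large enough,*
$$\inf_K\ \sup_{f\in\mathcal U}\mathbb E_f\Big(\frac1n\sum_{i=1}^nK(X_i)-f(x)\Big)^2\ge n^\eta\,x^{2a}h^{2\beta},$$
*where the infimum is over all measurable functions $K$.*

In comparison, for $r=1$ and $\gamma$ large enough, the risk of $\tilde f(x)$ on $\mathcal U$ is $O(x^{2a}h^{2\beta}\log^2n)$. This follows from (9): the threshold $h'\ge h$ associated with $a'$ satisfies $(h'/h)^{2\beta+a'+1}=h^{a-a'}$, so that $x^{a'}h'^\beta\le x^ah^\beta$.

## 4. Discussion and concluding remarks.

We have obtained the optimal adaptive pointwise rate for densities with unknown power singularities at a known endpoint. Above $h$, the rate depends neither on $J$ nor on $r$. Below $h$, it contains the factor $(1+\log(h/x))^{J+r-1}$, which involves both the number of exponents present and the number allowed for. In particular, an estimator which adapts to every number of exponents loses, at $x=h^\lambda$ with $\lambda>1$, more than any fixed power of $\log n$ on suitable classes.

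Some questions are left open. We have not looked for sharp constants. The upper bound does not cover the range $\Lambda^{-2}<\varphi(x)\le1$, nor terms of the form $t^a\log t$. Lastly, the study is theoretical. For fixed exponents, the constraints defining the fits are linear in the coefficients, but the search over the exponents is not convex.

## 5. Proofs

For an interval $W$, we write
$$\|g\|_W=\sup_{I\subset W}\Big|\int_Ig\Big|,\qquad s(W)=\sqrt{\varepsilon P(W)}+\varepsilon,$$
where the supremum is over intervals. Thus $\sigma(x,b)=s(W(x,b))/b$ and $\sigma(x,b/2)\le2\sigma(x,b)$. The letter $C$ denotes constants which do not depend on $n$, on $x$, or on the density within its class.

### 5.1. Two useful Lemmas.

**Lemma 5.1.** *Let $\Omega$ be the event that $|\sqrt{P_n(I)}-\sqrt{P(I)}|\le\sqrt\varepsilon$ for all intervals $I$. Then $\mathbb P(\Omega^c)\le2n^{-2\gamma-2}$. On $\Omega$, for all $p$ and $W$,*
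$$\|p-f\|_W\le s(W)\ \Longrightarrow\ p\text{ fits on }W\ \Longrightarrow\ \|p-f\|_W\le7s(W). \tag{11}$$

**Proof.** By the probability integral transform, we may take $P$ uniform on $[0,1]$ for the first claim. The Kullback divergence between Bernoulli laws with parameters $q'$ and $q$ is at least $(\sqrt{q'}-\sqrt q)^2$. For a fixed interval, the Chernoff bound therefore gives
$$\mathbb P\big(|\sqrt{P_n(I)}-\sqrt{P(I)}|>\sqrt\varepsilon/2\big)\le2e^{-n\varepsilon/4}=2n^{-2\gamma-4}.$$
Take a union bound over the at most $n^2$ intervals with endpoints in $\{0,1/n,\dots,1\}$; almost surely, no observation lies on this grid. Any interval lies between two such intervals, the inner one possibly empty, whose lengths differ from its own by at most $2/n$. As $\sqrt{2/n}\le\sqrt\varepsilon/2$, the first claim follows.

On $\Omega$, for $I\subset W$,
$$|P_n(I)-P(I)|\le2\sqrt{\varepsilon\min(P_n(W),P(W))}+\varepsilon,\qquad\big|\sqrt{\varepsilon P_n(W)}-\sqrt{\varepsilon P(W)}\big|\le\varepsilon .$$
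Both implications follow by the triangle inequality. □

We use the following inequality of Borwein and Erdélyi (1996). If $\Phi(u)=\alpha_0+\sum_{i=1}^N\alpha_ie^{\lambda_iu}$, with arbitrary real $\alpha_i$ and $\lambda_i$, then for all $u\in\mathbb R$ and $w>0$,
$$|\Phi'(u)|\le\frac{2N-1}{w}\sup_{[u-w,u+w]}|\Phi| . \tag{12}$$

**Lemma 5.2.** *Let $q(t)=\sum_{i=1}^N\alpha_it^{c+\mu_i}$, with $-1<c\le A$ and $\mu_i\ge0$. Assume that at most $m\ge1$ of the $\mu_i$'s are smaller than $1/2$. Then, for $0<t\le y/2$,*
$$|q(t)|\le C(N,A)\,\frac{\|q\|_{(0,y]}}{y}\Big(\frac ty\Big)^c\Big(1+\log\frac yt\Big)^{m-1}.$$

**Proof.** By scaling, take $y=2$, and set $D=\|q\|_{(0,2]}$. The function $\Phi(u)=\int_{e^{-u}}^1q$ is bounded by $D$ for $|u|\le\log2$. Inequality (12) applies to $\Phi$ and to its derivatives. Using it on nested intervals, we get $|\Phi^{(k)}(0)|\le CD$ for $k\le N$. Hence
$$E(u):=e^{(c+1)u}\Phi'(u)=e^{cu}q(e^{-u})=\sum_i\alpha_ie^{-\mu_iu}$$
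satisfies $|E^{(k)}(0)|\le CD$ for $k<N$.

Order the exponents so that $\mu_1\ge\dots\ge\mu_N$. Set $E_0=E$ and $E_k=E_{k-1}'+\mu_kE_{k-1}$. Then $E_N=0$, and $|E_k(0)|\le CD\prod_{i\le k}(1+\mu_i)$ for $k<N$. Let $e_k(u)=e^{-\mu_ku}$, and let $\star$ denote convolution on $[0,+\infty)$. Solving the linear differential equation gives $E_{k-1}=E_{k-1}(0)e_k+e_k\star E_k$. Therefore
$$E=\sum_{k=0}^{N-1}E_k(0)\;e_1\star\dots\star e_{k+1}.$$
As $e_{k+1}\le1$, the convolution at $u\ge0$ is at most $\prod_{i\le k}\int_0^ue_i$. Moreover,
$$(1+\mu_i)\int_0^ue_i\le1+\min(u,1/\mu_i).$$
This factor is at most $3$ if $\mu_i\ge1/2$, and at most $1+u$ in all cases. Since $\mu_N$ is the smallest exponent, at most $m-1$ of $\mu_1,\dots,\mu_{N-1}$ are smaller than $1/2$. Thus $|E(u)|\le CD(1+u)^{m-1}$, which is the result. □

### 5.2. Proof of Proposition 3.1.

**Lemma 5.3.** *On $\Omega$, if $p\in\mathcal M(x,b)$ fits on $W=W(x,b)$, then*
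$$|p(x)-f(x)|\le C_r\,d(b)^2\big(B(x,b)+\sigma(x,b)\big).$$

**Proof.** Let $p^*\in\mathcal M(x,b)$ and $d=d(b)$. In $p-p^*$, replace each polynomial by its Taylor polynomial of degree $d-1$ at $x$, and call $q$ the result. Then $q(x)=p(x)-p^*(x)$. Each polynomial changes by at most $\Lambda b^d\le\Lambda/n\le\varepsilon$ on $W$. If $\mathcal M(x,b)=\mathcal E$, then $W\subset[b,1]$, so that $t^{c_j}\le1/b$ on $W$. For both models, (11) gives
$$\|q\|_W\le\|p-p^*\|_W+4r\varepsilon\le(7+4r)s(W)+2b\sup_W|f-p^*| .$$

If $\mathcal M(x,b)=\mathcal P_x$, Markov's inequality for the polynomial $t\mapsto\int_x^tq$ on $[x,x+b]$ yields $|q(x)|\le2d^2\|q\|_W/b$. Otherwise, $q$ is a sum of at most $2rd$ powers with exponents larger than $-1$. Apply (12) to $u\mapsto\int_x^{xe^u}q$ at $0$, with $w=\log(1+b/x)\ge b/(2x)$. This yields $|q(x)|\le8rd\|q\|_W/b$. It remains to add $|p^*(x)-f(x)|$ and to take the infimum over $p^*$. □

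We now work on $\Omega$. Fix $x$ and $b$ such that $R=B(x,b)+\sigma(x,b)$ is finite. We claim that there exists $b_1\in\mathcal B$ such that
$$b_1\le\min(b,\hat b_x),\qquad\sigma(x,b_1)\le4R. \tag{13}$$
Let $b_2$ be the smallest element of $\mathcal B$ with $\sigma(x,b_2)<2R$. It exists because $b$ has this property and $\sigma(x,b')\ge\varepsilon/b'$. Set $b_1=b_2/2$. Then $b_1\le b$ and $\sigma(x,b_1)\le4R$.

Choose $p^*\in\mathcal M(x,b)\subset\mathcal M(x,b_1)$ with $\sup_{W(x,b)}|f-p^*|\le R$. For $b'\in\mathcal B$ with $b'\le b_1$,
$$\|p^*-f\|_{W(x,b')}\le2b'R\le s(W(x,b')).$$
By (11), $p^*$ fits on all these windows. Hence $\hat b_x\ge b_1$, and (13) holds.

Consequently, $\hat p_x$ belongs to $\mathcal M(x,b_1)$ and fits on $W(x,b_1)$. As $B(x,b_1)\le B(x,b)$ and $d(b_1)\le d(b)$, Lemma 5.3 ends the proof. □

### 5.3. Proof of Theorem 3.1.

In this section, $n$ is large. All constants and all conditions on $n$ are uniform for $a$ in a compact subset of $(-1,+\infty)$. By (H1), $f(t)\le JSt^a$ on $(0,1]$. The Taylor polynomials of degree $\ell$ of the $g_j$'s, at any point of $[0,1]$, belong to $\mathcal P$ as soon as $\Lambda\ge eS$.

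#### 5.3.1. An extrapolation Lemma.

**Lemma 5.4.** *Let $f\in\mathcal F(J,a,\beta,S)$ and $0<y\le h$. Let $p=\sum_jt^{c_j}Q_j\in\mathcal E$ and $c=\min_jc_j$. Assume that $\|p-f\|_{(0,y]}\le Dy^{a+1}h^\beta$ for a constant $D$. Then, for $n$ large enough and $x\in\mathcal X$ with $x\le y/2$:*

*(i) if $c\ge a$, or if $p(t)\ge y^a(t/y)^c/\Lambda$ on $(0,y]$, then $|p(x)-f(x)|\le C\psi(x)$;*

*(ii) if $p\in\mathcal P$ and $a\ge1/2$, then $|p(x)-f(x)|\le Ch^{a+\beta}$.*

Note that the condition in (i) holds whenever $p$ satisfies (5) on $(0,y]$, since $y^{a-c}\le1$ for $c<a$.

**Proof.** Let $\delta=(a-c)_+<a+1$ and $d=\lceil\beta+a+2\rceil$. In $p-f$, replace the $Q_j$'s and the $g_j$'s by their Taylor polynomials at $0$, of degrees $d-1$ and $\ell$ respectively. Call $q$ the result. For $t\le y$,
$$|p(t)-f(t)-q(t)|\le r\Lambda t^{a-\delta+d}+JSt^{a+\beta}\le Ct^ah^\beta,$$
because $d-\delta\ge\beta+1$ and $\Lambda h\le1$. Hence $\|q\|_{(0,y]}\le Cy^{a+1}h^\beta$.

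The function $q$ is a sum of a bounded number of powers, with exponents $c_j+k$ and $a_j+k$, $k\ge0$. In case (ii), these exponents are nonnegative and only the constant term has an exponent smaller than $1/2$. Lemma 5.2 with $c=0$ and $m=1$ proves (ii).

In general, all the exponents are at least $a-\delta>-1$, and those with $k\ge1$ are at least $a-\delta+1$. Lemma 5.2 with $m=J+r$ gives, for $u=\log(y/t)\ge\log2$,
$$|p(t)-f(t)|\le C_0\,t^ae^{\delta u}h^\beta(1+u)^{m-1}. \tag{14}$$
As $y\le h$, it is enough for (i) to prove that $\delta u\le1$ when $t=x$.

Assume $\delta>0$, and define $v$ by $C_0h^\beta(1+v)^{m-1}=1/(2\Lambda)$. This is possible as $m\ge2$, and $v\ge1$ for large $n$. At $t=ye^{-v}$, we have $p(t)\ge t^ae^{\delta v}/\Lambda$ and $f(t)\le JSt^a$. So (14) implies $e^{\delta v}\le2JS\Lambda$.

Now take $u=\log(y/x)$. Then $h^\beta(1+u)^{m-1}\le\varphi(x)\le\Lambda^{-2}$, and therefore
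$$\delta u\le\frac{2(1+u)}{1+v}\,\delta v\le2\Big(\frac{2C_0}{\Lambda}\Big)^{1/(m-1)}\log(2JS\Lambda)\le1$$
for $n$ large enough. □

#### 5.3.2. Proof of the Theorem.

Steps 1 to 3 take place on $\Omega$ and prove (8).

**Step 1: $f\in\mathcal F(J,a,\beta,S)$ and $x\ge\theta h$, for a fixed $\theta\in(0,1]$.** Set $b(x)=(\varepsilon/\bar x^a)^{1/(2\beta+1)}$. Then
$$b(x)/\bar x=(h/\bar x)^{(2\beta+a+1)/(2\beta+1)}\le C,$$
and $b(x)\le\max(b(\theta h),b(1))$ is at most a negative power of $n$. Let $b$ be the largest element of $\mathcal B$ not exceeding $\min(b(x),x/2)$. Then $b\asymp b(x)$ and $d(b)\le C$.

Expand the $g_j$'s at $x$ if $x\le1/2$, and $f$ itself otherwise. This gives $B(x,b)\le C\bar x^ab^\beta$. Moreover, $P(W(x,b))\le C\bar x^ab$ and $\varepsilon\asymp\bar x^ab^{2\beta+1}$, so that $\sigma(x,b)\le C\bar x^ab^\beta$. As $\bar x^ab^\beta\le C\psi(x)$, Proposition 3.1 yields $|\hat f(x)-f(x)|\le C\psi(x)$.

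If (6) selects $\hat p_0$, then $2x\le\hat b_0\le1/4$. Hence $\hat p_0\in\mathcal E=\mathcal M(x,b)$, and $\hat p_0$ fits on $W(x,b)\subset(0,\hat b_0]$. Lemma 5.3 gives the same bound for $\hat p_0(x)$. In particular, case (a) is proved.

**Step 2: case (b).** Let $y\in\mathcal B$ satisfy $\theta_1h/2<y\le\theta_1h$, where $\theta_1\le1$ is chosen below. Let $p^*\in\mathcal E$ be obtained from (2) by replacing the $g_j$'s by their Taylor polynomials at $0$. If $J<r$, add null terms with exponent $a$. By (H2), on $(0,y]$,
$$|p^*(t)-f(t)|\le JSt^{a+\beta}\le JS^2y^\beta f(t).$$
So $p^*(t)\ge f(t)/2\ge t^a/\Lambda$ on $(0,y]$. For any interval $W\subset(0,y]$,
$$\|p^*-f\|_W\le JS^2y^\beta P(W)\le Cy^{\beta+(a+1)/2}\sqrt{P(W)}\le\sqrt{\varepsilon P(W)},$$
provided that $\theta_1$ is a small enough constant. By (11), $\hat b_0\ge y$.

By Step 1, we need only consider $x\in\mathcal X$ with $x\le y/2$. If a function $p$ fits on an interval $(0,y']$ with $y\le y'\le2y$, then (11) gives
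$$\|p-f\|_{(0,y]}\le7s((0,2y])\le Cy^{a+1}h^\beta. \tag{15}$$
This applies to $\hat p_0$, and Lemma 5.4 (i) gives $|\hat p_0(x)-f(x)|\le C\psi(x)$.

It remains to treat the case where (6) does not select $\hat p_0$. As $2x\le\hat b_0$, we then have
$$\hat b_x\ge\hat b_0\ge y\qquad\text{and}\qquad|\hat p_0(x)-\hat f(x)|>\Lambda^2\sqrt\varepsilon. \tag{16}$$
Thus $\hat p_x\in\mathcal P$, and $\hat p_x$ fits on $W(x,y)=(0,x+y]$. It satisfies (15), and Lemma 5.4 applies to it with $c=0$. There are three cases.

- If $a\le0$, Lemma 5.4 (i) gives $|\hat f(x)-f(x)|\le C\psi(x)$.

- Suppose that $a>0$ and $h^{1-a}\le\Lambda^{-2}$, so that $a<1$. By (H2) and (15), the mean of $\hat p_x$ over $(0,y]$ is at least $y^a/(2S(a+1))$. Its oscillation on $(0,y]$ is at most $\Lambda y\le y^a/\Lambda$. Hence $\hat p_x\ge y^a/\Lambda$ on $(0,y]$, and Lemma 5.4 (i) gives the same conclusion.

- Suppose that $h^{1-a}>\Lambda^{-2}$. Then $a\ge1/2$ for large $n$, and so $\psi(x)\le Ch^{a+\beta}$. Together with Lemma 5.4 (ii), this gives
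$$|\hat p_0(x)-\hat f(x)|\le Ch^{a+\beta}=C\sqrt{\varepsilon h^{a-1}}\le C\Lambda\sqrt\varepsilon .$$
This contradicts (16) for large $n$, so this case does not occur.

**Step 3: case (c).** By Step 1, we may assume that $x\le h/2$. Let $b\in\mathcal B$ satisfy $h/4<b\le h/2$. The Taylor polynomial of $f$ at $x$ belongs to $\mathcal P\subset\mathcal M(x,b)$, and $f\le S$. Hence $B(x,b)+\sigma(x,b)\le Ch^\beta$ and $d(b)\le C$. By Proposition 3.1, $|\hat f(x)-f(x)|\le Ch^\beta$. Together with Step 1, this proves the bound on $\hat f$ stated in Remark 3.2.

Let $x\in\mathcal X$. Since $\Lambda^2\sqrt\varepsilon\le h^\beta\le\psi(x)$, the only case left in (6) is $\tilde f(x)=\hat p_0(x)$ with $2x\le\hat b_0$ and $2\hat b_x\le\hat b_0$. Take $b_1$ as in (13). Then $W(x,b_1)\subset(0,\hat b_0]$ and $\sigma(x,b_1)\le Ch^\beta$.

If $b_1\le x$, then $\mathcal M(x,b_1/2)=\mathcal E$. Lemma 5.3 on $W(x,b_1/2)$ gives $|\hat p_0(x)-f(x)|\le Ch^\beta$.

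If $b_1>x$, then $W(x,b_1)=(0,y]$ with $y=x+b_1\in[2x,h]$. By (11),
$$\|\hat p_0-f\|_{(0,y]}\le7b_1\sigma(x,b_1)\le Cyh^\beta,$$
and Lemma 5.4 (i) applies.

**Step 4: proof of (9).** We always have $|\tilde f(x)|\le r\Lambda/\bar x$ and $f(x)\le JS/\bar x$. Moreover, $\varphi(x)\ge\min(h^\beta,\varepsilon^{\beta/(2\beta+1)})\ge\sqrt\varepsilon$. For $x^{a+1}\ge n^{-\gamma}$, the ratio in (9) is therefore at most $C\Lambda^2n^{2\gamma}/\varepsilon\le Cn^{2\gamma+2}$. It is bounded by a constant on $\Omega$, and $\mathbb P(\Omega^c)\le2n^{-2\gamma-2}$. □

### 5.4. Proof of Theorem 3.2.

We use the two-point argument of Lepskii (1990) and Brown and Low (1996). The two densities have nearly equal exponents whose contributions cancel to a high order, as in the lower bounds for finite mixtures of Heinrich and Kahn (2018).

#### 5.4.1. Perturbations.

Let $\zeta:[0,+\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty)$, and set $\zeta_h=\zeta(\cdot/h)$. Let $\omega$ be a smooth density supported in $[2,3]$. Define $\kappa$ by $\kappa\,9^r\int_0^2t^adt=1/2$. For $v$ integrable on $(0,2]$, set
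$$f_v=\kappa v\zeta+\Big(1-\kappa\int v\zeta\Big)\omega .$$
If $0<v\le9^rt^a$, this is a density. If moreover $w$ vanishes outside $(0,1]$, the Cauchy-Schwarz inequality gives
$$\int\frac{(f_{v+w}-f_v)^2}{f_v}\le\kappa\int_0^1\frac{w^2}v+2\kappa^2\Big(\int_0^1w\Big)^2\le2\kappa\int_0^1\frac{w^2}{v}. \tag{17}$$

**Lemma 5.5.** *Let $0<h\le1/4$ and $0<\delta\le1/\log(1/h)$. For an integer $N\ge1$, let $G(t)=(1-(t/h)^\delta)^N$. There exists $C_1$, depending only on $a$ and $\beta$, such that*
$$\|G(1-\zeta_h)\|_{\beta,[0,2]}\le h^{-\beta}(C_1\delta N)^N,\qquad|G(t)|\le(C_1\delta N)^N(h/t)^{(a+1)/4}\ \text{ for }t\le2h .$$

**Proof.** We use the inequality $u^N\le(N/\mu)^Ne^{\mu u}$, valid for $u\ge0$ and $\mu>0$.

Let $h\le t\le2$ and $u=\log(t/h)$. For complex $z$ with $|z-u|\le1$, we have $\delta|z|\le3$, so that $|1-e^{\delta z}|\le e^3\delta(u+1)$. Taking $\mu=\beta$, we get $|1-e^{\delta z}|^N\le(C\delta N)^N(t/h)^\beta$. By the Cauchy estimates and the chain rule,
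$$|G^{(k)}(t)|\le(C\delta N)^Nh^{-\beta}t^{\beta-k},\qquad0\le k\le\ell+1 .$$
By the Leibniz formula, $G(1-\zeta_h)$ satisfies the same bounds, and it vanishes on $[0,h]$. The first claim follows, since $\int_t^{t'}z^{\beta-\ell-1}dz\le(t'-t)^{\beta-\ell}/(\beta-\ell)$ for $t<t'$.

For $t\le2h$, use $|1-(t/h)^\delta|\le2\delta|\log(t/h)|$ and $\mu=(a+1)/4$. □

#### 5.4.2. The two densities.

Fix $\theta\in(0,1]$. We build $f_0=f_{v_0}\in\mathcal G(r,\beta')$ and $f_1=f_{v_1}\in\mathcal F^+(J,a,\beta,S)$ such that
$$\int\frac{(f_1-f_0)^2}{f_0}\le C\theta^2\varepsilon,\qquad f_1(x)-f_0(x)\ge2c_1\theta\rho(x). \tag{18}$$
Here $C$, $c_1>0$ and the required size of $S$ do not depend on $\theta$.

*Case $h/2<x\le1/2$.* With $b(x)$ as in Step 1, let $b=\min(b(x),x)/4\asymp b(x)$. Take
$$v_0=t^a,\qquad v_1=t^a\big(1+\theta b^\beta\zeta(|t-x|/b)\big).$$
The factor of $t^a$ has a bounded Hölder norm, and the perturbation is supported in $[x/2,3x/2]$. Since $x^ab^{2\beta+1}\le\varepsilon$ and $b^\beta\asymp\varphi(x)$, (18) follows from (17).

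*Case $x\le h/2$.* Let $N=J+r-1$ and define $\delta$ by $\delta^N=\theta h^\beta$. Then $\delta$ is at most a negative power of $n$. For large $n$, Lemma 5.5 applies, $\delta\le1/\Lambda$, and $z=(t/h)^\delta\le3/2$ for $t\in(0,2]$. Set
$$A_1(z)=\sum_{i=0}^{J-1}\binom N{2i}z^{2i},\qquad A_0(z)=A_1(z)-(1-z)^N .$$
As $2J-2\le N$, the polynomial $A_1$ consists of $J$ of the $N+1$ monomials of $(1-z)^N$. So $A_0$ has exactly $r$ monomials, the lowest being $Nz$. On $[0,3/2]$, both polynomials are at most $9^r$, and
$$A_1(z)\ge1,\qquad A_0(z)\ge1-|1-z|\ge z/3 .$$
Take
$$v_0=t^aA_0(z),\qquad v_1=v_0+t^aG\zeta_h=t^a\big(A_1(z)-G(1-\zeta_h)\big).$$

The function $v_0$ is a sum of $r$ powers of $t$ with bounded coefficients, since $h^{-\delta}\le3/2$. Its smallest exponent is $a+\delta$, and $v_0\ge t^{a+\delta}/3$. Hence $f_0\in\mathcal F^+(r,a+\delta,\beta',S)\subset\mathcal G(r,\beta')$.

The function $t^aA_1(z)$ is a sum of $J$ powers with bounded coefficients, the first being $t^a$. By Lemma 5.5, $G(1-\zeta_h)$ has a bounded Hölder norm, and we include it in the factor of $t^a$. Furthermore, $v_1=t^a(\zeta_hA_1(z)+(1-\zeta_h)A_0(z))$, and $z\ge1$ wherever $\zeta_h\ne1$. So $v_1\ge t^a/3$, and $f_1\in\mathcal F^+(J,a,\beta,S)$.

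By Lemma 5.5 again,
$$\int_0^1\frac{(v_1-v_0)^2}{v_0}\le C\theta^2h^{2\beta}\int_0^{2h}t^a\Big(\frac ht\Big)^{(a+1)/2+\delta}dt\le C\theta^2h^{2\beta+a+1}=C\theta^2\varepsilon .$$
Finally, $u=\log(h/x)\ge\log2$ satisfies $u\ge(1+u)/3$. Hence
$$v_1(x)-v_0(x)=x^a(1-e^{-\delta u})^N\ge x^a2^{-N}\min(\delta u,1)^N\ge6^{-N}\theta\rho(x).$$
This proves (18).

#### 5.4.3. Conclusion.

Let $c=c_1\theta$ and $\mathcal A=\{|T-f_0(x)|\ge c\rho(x)\}$. By (18), $|T-f_1(x)|\ge c\rho(x)$ outside $\mathcal A$. The second moment of the likelihood ratio under $f_0$ is $(1+\int(f_1-f_0)^2/f_0)^n$. By the Cauchy-Schwarz inequality,
$$\mathbb P_{f_1}(\mathcal A)^2\le\exp(C\theta^2n\varepsilon)\,\mathbb P_{f_0}(\mathcal A).$$

For (i), choose $\theta$ so that the exponential is at most $n^{\eta/2}$. Then (10) gives $\mathbb P_{f_1}(\mathcal A)\le n^{-\eta/4}$.

For (ii), note that the construction remains valid with $1/n$ in place of $\varepsilon$ and with $\beta'=\beta$. Both densities then belong to $\mathcal G(r,\beta)$. Choose $\theta$ so that the exponential is at most $2$. Then either $\mathbb P_{f_0}(\mathcal A)\ge1/4$ or $\mathbb P_{f_1}(\mathcal A)\le3/4$. □

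### 5.5. Proof of Proposition 3.2.

Fix $K$, and let $R^2$ be its maximal risk on $\mathcal U$, which we may assume finite. For $f\in\mathcal U$, we have $|\int Kf-f(x)|\le R$ and $\mathrm{Var}_fK(X_1)\le nR^2$. Let $v_0=t^a$, and set
$$\Delta_w=f_{v_0+w}-f_{v_0},\qquad L(w)=\int K\Delta_w-\Delta_w(x).$$
The map $L$ is linear, and $|L(w)|\le2R$ whenever $f_{v_0+w}\in\mathcal U$. For $S$ large enough, this holds for $w=t^ag$ with $\|g\|_{\beta,[0,2]}\le1/2$, and for $w=t^{a'}-t^a$ with $a\le a'\le a+\alpha$. Hence
$$|L(t^ag)|\le4R\|g\|_{\beta,[0,2]},\qquad|L(t^{a'})|\le6R. \tag{19}$$

In Lemma 5.5, take $\delta=1/\log(1/h)$ and let $N$ be the integer part of $\nu/\delta$, where $\nu\in(0,\alpha]$ is chosen below. Let
$$w=t^aG\zeta_h=t^aG-t^aG(1-\zeta_h).$$
As $h^{-\delta}=e$, we have $t^aG=\sum_{i=0}^N\binom Ni(-e)^it^{a+i\delta}$, with $i\delta\le\alpha$. By (19) and Lemma 5.5,
$$|L(w)|\le6R\,4^N+4Rh^{-\beta}(C_1\nu)^N .$$
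Since $\int\Delta_w=0$, the Cauchy-Schwarz inequality, (17) and Lemma 5.5 give
$$\Big|\int K\Delta_w\Big|\le CR\sqrt{nh^{a+1}}\,(C_1\nu)^N\le CR\sqrt\Lambda\,h^{-\beta}(C_1\nu)^N .$$
On the other hand, $\Delta_w(x)=\kappa x^a\xi^N$, where $\xi=1-e^{1-\lambda}>0$. Therefore
$$x^ah^\beta\le CR\Big(h^\beta(4/\xi)^N+\sqrt\Lambda\,(C_1\nu/\xi)^N\Big).$$
Choose $\nu$ so small that $\nu\log(4/\xi)\le\beta/2$ and $C_1\nu/\xi\le1/e$. The parenthesis is then at most $h^{\beta/2}+e\sqrt\Lambda\,h^\nu$, which is bounded by a negative power of $n$. □

### 5.6. Proof of Remark 3.3.

Let $-1/2<a<0$ and $y=n^{-1/(2\beta+1)}$. Take
$$v_0=1+y^\beta(t/y)^a,\qquad v_1=1+y^\beta(t/y)^a\big(1-\zeta(t/y)\big).$$
For $k\le\ell+1$, the $k$-th derivative of $v_1-1$ is bounded by $Ct^{\beta-k}$. As in Lemma 5.5, $f_{v_1}\in\mathcal H(\beta,S)$. For any fixed $\beta'$ and $S$ large enough, $f_{v_0}\in\mathcal F(2,a,\beta',S)$.

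By (17), $\int(f_{v_1}-f_{v_0})^2/f_{v_0}\le Cy^{2\beta+1}=C/n$. At $x=y^2$, the two densities differ by $\kappa y^{\beta+a}$. By the argument of Section 5.4.3, any estimator makes an error of this order, with probability bounded away from zero, under one of them.

Up to logarithms, the rates $\psi(x)$ of the two classes are $y^\beta$ and $y^{2a}n^{-\beta'/(2\beta'+a+1)}$. We have $a<0$ and $(\beta-a)/(2\beta+1)<1/2$. So, for $\beta'$ large enough, $y^{\beta+a}$ exceeds both rates by a power of $n$. □
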